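\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{a4wide,mathtools,amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\isdef}{\coloneqq}

\title[Dimension weights and Mat\'ern native spaces]
{Dimension weights and the native space of Mat\'ern kernels in scattered data approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
This article studies which functions on a cuboid with edge lengths
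$b_1\ge\dots\ge b_d$ lie in the native space of an isotropic Mat\'ern kernel
with a norm bounded independently of $d$. Derivatives are measured in the
Frobenius norm. For $b_k\sim k^{-r}$ with $r>1$, we prove that the critical
regularity is the Gevrey order $r+1/2$, whatever the order of the kernel.
If the edge lengths are not summable, functions with bounded derivatives and
bounded native norms tend to zero as $d\to\infty$. It follows that the class
of analytic parametric functions with decreasing, summable derivative weights
$\gamma_k$ can be rescaled into a bounded subset of the native space if and
only if $\gamma\in\ell^{2/3}$. For $\gamma_k\sim k^{-g}$ and $b_k\sim k^{-r}$
with $g,r>1$, we show that kernel ridge regression with a fixed ridge parameter
and exact data at uniform random points has the dimension independent
worst-case convergence exponent $\min\{1/2,(2g-1)/(4r)\}$.
\end{abstract}

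\maketitle

\section{Introduction}\label{sec:introduction}
Scattered data approximation in many dimensions becomes affordable when the
data sites have little extent in most coordinate directions. For sites in a
cuboid with decaying edge lengths $b_k$, called \emph{dimension weights},
Harbrecht, Multerer and Quizi \cite{HMQ} compress the kernel matrix by a
dimension weighted fast multipole method. They use it with the exponential
kernel to approximate a quantity of interest in shape uncertainty
quantification. The cuboid arises there from multiplying each random parameter
by its Karhunen-Lo\`eve singular value.

The analysis in \cite{HMQ} compares the compressed matrix with the exact one.
However, the weights also determine the native space, and hence how well the
approximant matches the function that generated the data. The native space of
the Mat\'ern kernel of order $\nu$ is the Sobolev space $H^{\nu+d/2}$, see,
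e.g., \cite{Wen}. Its order grows with $d$, so that even a fixed polynomial
may have an unbounded norm. We therefore ask: \emph{which functions have a
native norm that is bounded independently of the dimension, and how should the
weights be chosen for a given parametric problem?}

Dimension independent error bounds relative to the native norm are known, see,
e.g., \cite{FHW} for radial kernels, and see \cite{ALT} for tensor products of
Mat\'ern kernels with varying length scales. On the unit cube, the native norm
of simple functions can diverge with $d$, see \cite{DWY}. Parametric solution
maps have been embedded into the native spaces of power series kernels, see
\cite{AHRS,GR}. The closest result for an isotropic kernel of finite
smoothness that we know of concerns the constant function and the exponential
kernel. In that case, the squared native norm is the \emph{magnitude} of the
domain. Meckes \cite{Mec20} bounded the magnitude in terms of the Gaussian
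width, which for a cuboid is proportional to $\sum_kb_k$, and he conjectured a
converse in \cite[Conjecture~1.5]{Mec22}.

The main contribution of this article is an extension theorem with dimension
independent constants, which holds for every $\nu>0$. For summable weights,
it covers all functions whose derivatives, measured in the Frobenius norm,
obey Gevrey bounds of order less than $3/2$. For $b_k\sim k^{-r}$ with $r>1$,
it covers all orders less than $r+1/2$, and this threshold is sharp. Without
summability, no sequence of functions with bounded derivatives has bounded
native norms, unless it tends to zero. These results settle the question for
the analytic parametric functions with decreasing, summable derivative weights
$\gamma_k$. Their native norms are uniformly bounded if and only if
\[
\sum_kb_k<\infty\quad\text{and}\quad\sum_k(\gamma_k/b_k)^2<\infty .
\]
Thus, the scaling $b_k\sim\gamma_k$ never has this property, while
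$b_k=\gamma_k^{2/3}$ has it whenever any scaling does. Finally, for summable
algebraic weights, we determine the exact dimension independent convergence
exponent of kernel ridge regression on this class, for a fixed positive ridge
parameter and exact data at uniform random points.

Section~\ref{sec:problem} fixes the kernels, the function classes and the
approximation scheme. The extension theorem is proven in
Section~\ref{sec:extension}, and Section~\ref{sec:limits} provides the matching
necessary conditions. In Section~\ref{sec:weights}, we combine both to choose
the weights and to derive the convergence rates. Section~\ref{sec:conclusion}
summarizes the findings and lists the cases that remain open.

We write $A\lesssim B$ if $A\le CB$, and $A\sim B$ if also $B\lesssim A$.
The generic constant $C$ may depend on $\nu$, on the weight sequences and on
other fixed parameters. Unless stated otherwise, it depends neither on the
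dimension $d$ nor on the number $N$ of data sites.

\section{Problem statement}\label{sec:problem}
Fix $\nu>0$ and let $G_t(x,y)\isdef e^{-t\|x-y\|_2^2/2}$. The
\emph{Mat\'ern kernel} of order $\nu$ is the mixture
\begin{equation}\label{eq:matern}
\Kcal\isdef\int_0^\infty G_t\,w(t)\dd t,\qquad
w(t)\isdef\frac{t^{-\nu-1}e^{-1/(2t)}}{2^\nu\Gamma(\nu)}.
\end{equation}
It satisfies $\Kcal(x,x)=1$, and $\nu=1/2$ gives
$\Kcal(x,y)=e^{-\|x-y\|_2}$. A length scale can be absorbed into the dimension
weights.

Throughout, $Z$ is a standard Gaussian vector in $\R^d$, so that
$G_{s^2}(x,y)=\E e^{isZ\cdot(x-y)}$. If $t$ is drawn independently from the
density $w$ and $\xi\isdef\sqrt t\,Z$, then $\Kcal(x,y)=\E e^{i\xi\cdot(x-y)}$.
The reproducing kernel Hilbert space $\Hcal$ of $\Kcal$ on $\R^d$, also called
the \emph{native space}, thus consists of the functions
\begin{equation}\label{eq:spectral}
f(x)=\E\big[\psi(\xi)e^{i\xi\cdot x}\big],\qquad
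\|f\|_\Hcal^2=\E|\psi(\xi)|^2 .
\end{equation}
Equivalently, $\|f\|_\Hcal^2$ is a $d$-dependent multiple of
$\int|\hat f(\omega)|^2(1+\|\omega\|_2^2)^{\nu+d/2}\dd\omega$. We normalize the
Fourier transform by $f(x)=\int\hat f(\omega)e^{i\omega\cdot x}\dd\omega$.

\begin{definition}
For a function $f$ on $\Omega\subset\R^d$, the \emph{native norm}
$\|f\|_{\Hcal(\Omega)}\in[0,\infty]$ is the infimum of the $\Hcal$-norms of its
extensions. For a function $\chi$ on $\R^d$, the \emph{multiplier norm}
$\|\chi\|_\Mcal$ is the operator norm of $f\mapsto\chi f$ on $\Hcal$.
\end{definition}

For two kernels, $k\preceq k'$ means that $k'-k$ is positive semidefinite.
By Schur's product theorem, such an inequality may be multiplied by a positive
semidefinite kernel. We recall from Aronszajn's theory \cite{Aro} that
\begin{equation}\label{eq:order}
\|f\|_{\Hcal(\Omega)}\le M\quad\Longleftrightarrow\quad
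f(x)\overline{f(y)}\preceq M^2\Kcal(x,y)\ \text{ on }\Omega.
\end{equation}
In particular, native norms and multiplier norms obey Minkowski's integral
inequality, and bounds on them are preserved under pointwise limits.

Given dimension weights $b_1\ge b_2\ge\dots>0$, we consider the cuboids
\[
\Bcal=\Bcal_d\isdef[0,b_1]\times\dots\times[0,b_d].
\]
The uniform probability measure on a cuboid $Q$ is denoted by $\mu_Q$, and
$L^2$ stands for $L^2(\mu_\Bcal)$. The tensor $D^nf$ of all derivatives of order
$n$ is measured in the Frobenius norm,
\[
\|D^nf(x)\|_F^2=\sum_{|\alpha|=n}\frac{n!}{\alpha!}|\partial^\alpha f(x)|^2 .
\]

\begin{definition}\label{def:class}
Let $\delta\ge1$ and let $\gamma_1\ge\gamma_2\ge\dots>0$ be summable. The class
$\Acal^\delta_{\gamma,d}$ consists of all smooth $F\colon[-1,1]^d\to\R$ with
\[
|\partial^\alpha F(\zeta)|\le(|\alpha|!)^\delta\gamma^\alpha
\quad\text{for all }\alpha\in\mathbb{N}_0^d,\ \zeta\in[-1,1]^d.
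\]
The \emph{rescaled function} $f\colon\Bcal\to\R$ is $f(x)\isdef F(\zeta)$ with
$\zeta_k\isdef2x_k/b_k-1$.
\end{definition}

The analytic case $\delta=1$ is the regularity established for diffusion
problems on random domains in \cite{HPS}. For the Gevrey case $\delta>1$, see,
e.g., \cite{CL}. With $\gamma/b\isdef\{\gamma_k/b_k\}_k$, the multinomial
theorem yields
\begin{equation}\label{eq:rescaled}
\|D^nf(x)\|_F\le(n!)^\delta\big(2\|\gamma/b\|_{\ell^2}\big)^n .
\end{equation}

As in the experiments of \cite{HMQ}, we approximate $f$ by kernel ridge
regression at independent points $x_1,x_2,\ldots$ with law $\mu_\Bcal$. For a
fixed $\lambda>0$, the approximant is
\begin{equation}\label{eq:ridge}
s_N\isdef\sum_{j=1}^Nc_j\Kcal(x_j,\cdot),\qquad
(\mathbf K+\lambda\mathbf I)\mathbf c=\mathbf y,
\end{equation}
where $\mathbf K\isdef[\Kcal(x_i,x_j)]_{i,j=1}^N$ and
$\mathbf y\isdef[f(x_i)]_{i=1}^N$. We set $s_0\isdef0$ and measure the error by
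\[
e_N(f)\isdef\big(\E\|f-s_N\|_{L^2}^2\big)^{1/2}.
\]

\section{Extension from anisotropic cuboids}\label{sec:extension}
We follow Whitney's idea \cite{Whi} of gluing Taylor polynomials by partitions
of unity. The difficulty is that neither polynomials nor cutoff functions have
evident norm bounds which are uniform in $d$. We show that resolving the first
$m$ coordinates costs a factor $e^{Cm}$ for both, regardless of how many
coordinates remain.

\subsection{Multipliers and polynomials}
Our multipliers will be superpositions of the functions in the first lemma.

\begin{lemma}\label{lem:multiplier}
Let $s\ge0$, let $Y$ be a square integrable function of $Z$, and let
$\chi(x)\isdef\E[Ye^{isZ\cdot x}]$. Then
\[
\|\chi\|_\Mcal\lesssim(1+s)^{\nu+1}\big(\E|Y|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
With $t_0\isdef1/(2\nu+2)$, we have
$w(t)\le(1+\tau/t_0)^{\nu+1}w(t+\tau)$ for all $t>0$ and $\tau\ge0$. For
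$t\ge t_0$, this is read off from \eqref{eq:matern}. It extends to $t<t_0$
because $w$ increases on $(0,t_0]$. Consequently,
\[
G_\tau\Kcal=\int_0^\infty G_{t+\tau}w(t)\dd t\preceq(1+\tau/t_0)^{\nu+1}\Kcal .
\]
The Cauchy-Schwarz inequality gives
$\chi(x)\overline{\chi(y)}\preceq\E|Y|^2\,G_{s^2}(x,y)$. The claim follows from
\eqref{eq:order} and Schur's product theorem.
\end{proof}

Polynomials are controlled by the radius and the Gaussian width of the domain.
The use of the latter quantity is suggested by \cite{Mec20}.

\begin{lemma}\label{lem:polynomial}
Let $z\in\Omega\subset\R^d$ and assume that $\sup_{x\in\Omega}\|x-z\|_2\le R$ and
$\E\sup_{x\in\Omega}|Z\cdot(x-z)|\le W$. Then, for every $\sigma\ge1$ and every
polynomial $P$,
\[
\|P\|_{\Hcal(\Omega)}\lesssim\sigma^\nu e^{\sigma W+\sigma^2R^2}
\sum_{n\ge0}\frac{\|D^nP(z)\|_F}{\sigma^n\sqrt{n!}},
\]
with a constant that depends only on $\nu$.
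\end{lemma}

\begin{proof}
By translation invariance, let $z=0$, and set
$A\isdef\sup_{x\in\Omega}|Z\cdot x|$. Fix a Schwartz function $\phi$ with
$\phi(u)=e^u$ for $u\le0$ and $\int\phi=0$. For $x\in\Omega$, we have
$e^{\sigma Z\cdot x}=e^{\sigma A}\phi(\sigma Z\cdot x-\sigma A)$, and hence
\[
e^{\sigma^2\|x\|_2^2/2}=\E e^{\sigma Z\cdot x}
=\E\int_\R\hat\phi(s)\,e^{(1-is)\sigma A}e^{is\sigma Z\cdot x}\dd s .
\]
Let $q(s)\isdef|s|(1+s^2)^{-\nu-1}$. Since $\hat\phi(0)=0$, the integral
$\int|\hat\phi|^2/q$ is finite. The Cauchy-Schwarz inequality thus yields
\[
e^{\sigma^2\|x\|_2^2/2}e^{\sigma^2\|y\|_2^2/2}
\preceq C\,\E e^{2\sigma A}\int_\R q(s)G_{s^2\sigma^2}(x,y)\dd s
\quad\text{on }\Omega.
\]
We multiply by $G_{\sigma^2}$. The left-hand side becomes
$e^{\sigma^2x\cdot y}$, and the integral becomes
\[
\int_\R q(s)G_{\sigma^2(1+s^2)}\dd s
=\sigma^{2\nu}\int_{\sigma^2}^\infty t^{-\nu-1}G_t\dd t
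\preceq C\sigma^{2\nu}\Kcal .
\]
As $A$ is an $R$-Lipschitz function of $Z$, Gaussian concentration
\cite[Theorem~5.5]{BLM} gives $\E e^{2\sigma A}\le e^{2\sigma W+2\sigma^2R^2}$.
Therefore, for every $n$,
\[
\frac{\sigma^{2n}}{n!}(x\cdot y)^n\preceq e^{\sigma^2x\cdot y}
\preceq C\sigma^{2\nu}e^{2\sigma W+2\sigma^2R^2}\Kcal(x,y)\quad\text{on }\Omega.
\]
The homogeneous part $P_n(x)=\langle D^nP(0),x^{\otimes n}\rangle/n!$ satisfies
$P_n(x)\overline{P_n(y)}\preceq(n!)^{-2}\|D^nP(0)\|_F^2(x\cdot y)^n$. It remains
to apply \eqref{eq:order} and to sum over $n$.
\end{proof}

\subsection{Partitions of unity}
For the rest of this section, we assume that there are $r\ge1$ and $c_b>0$ with
\begin{equation}\label{eq:decay}
\sum_{k\ge m}b_k\le c_bm^{1-r}\quad\text{for all }m\ge1.
\end{equation}
For $r=1$, this means $b\in\ell^1$. For $r>1$, it means $b_k\lesssim k^{-r}$.
Up to and including Theorem~\ref{th:extension}, constants depend only on $\nu$,
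$r$ and $c_b$. Monotonicity gives
$b_m\le\frac2m\sum_{k\ge m/2}b_k\lesssim m^{-r}$, and hence
$\sum_{k>m}b_k^2\lesssim m^{1-2r}$. For $x\in\R^d$, we denote by
$x_{\le m}\in\R^m$ the vector of the first $m$ coordinates, padded with zeros
if $m>d$.

\begin{definition}
A nonempty set $\Omega\subset\Bcal$ is an \emph{$m$-cell} if
\[
\|x_{\le m}-y_{\le m}\|_2\le\max\{4,c_b\}\,m^{1/2-r}
\quad\text{for all }x,y\in\Omega .
\]
\end{definition}

The cuboid $\Bcal$ is a $1$-cell. Treating the first $m$ coordinates and the
remaining ones separately, we find a constant $c_1\ge1$ such that every $m$-cell
$\Omega$ and every $z\in\Omega$ satisfy
\begin{equation}\label{eq:cell}
\sup_{x\in\Omega}\|x-z\|_2\le c_1m^{1/2-r},\qquad
\E\sup_{x\in\Omega}|Z\cdot(x-z)|\le c_1m^{1-r}.
\end{equation}

To subdivide a cell, we start from a tensor product partition of unity in $m$
variables. Its frequencies lie in a coordinate subspace, so that
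Lemma~\ref{lem:multiplier} does not apply. We therefore evolve it by the wave
equation for a time proportional to $Z\cdot x$. This spreads the frequencies
over all directions, keeps the sum equal to one and enlarges the supports by a
controlled amount.

\begin{lemma}\label{lem:partition}
Let $m$ be even and let $\Omega$ be an $(m/2)$-cell. There are at most $e^{Cm}$
functions $\chi_j$ on $\R^d$ such that $\sum_j\chi_j=1$ on $\Omega$, each set
$\{x\in\Omega:\chi_j(x)\ne0\}$ is an $m$-cell, and
$\|\chi_j\|_\Mcal\le e^{Cm}$.
\end{lemma}

\begin{proof}
After a translation, we have $0\in\Omega$. Set $h\isdef m^{-r}$ and
$R\isdef h\sqrt m$. Fix $\theta\in C_c^\infty(-1,1)$ whose integer translates sum
to one. For $j\in\mathbb{Z}^m$ and $y\in\R^m$, let
\[
\theta_j(y)\isdef\prod_{k=1}^m\theta(y_k/h-j_k),\qquad
u_j(y,\tau)\isdef\int_{\R^m}\hat\theta_j(\omega)e^{i\omega\cdot y}
\cos(\tau\|\omega\|_2)\dd\omega .
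\]
Then $u_j$ solves the wave equation with initial data $(\theta_j,0)$. By the
finite speed of propagation, $u_j(y,\tau)=0$ if $\|y-hj\|_2>R+|\tau|$. The
locally finite sum $\sum_ju_j$ has the initial data $(1,0)$, so it equals one.

Let $W\isdef c_1(m/2)^{1-r}$ and
$\varepsilon\isdef R/(2W)=(2^rc_1\sqrt m)^{-1}\le1$. By \eqref{eq:cell} and
Markov's inequality, $Z$ lies with probability at least $1/2$ in the symmetric
set $S\isdef\{z\in\R^d:\sup_{x\in\Omega}|z\cdot x|\le2W\}$. Define
\[
\chi_j(x)\isdef\E\big[u_j(x_{\le m},\varepsilon Z\cdot x)\,\big|\,Z\in S\big].
\]
For $x\in\Omega$ and $Z\in S$, we have $|\varepsilon Z\cdot x|\le R$. Thus, on
$\Omega$, the $\chi_j$ sum to one, and $\chi_j(x)\neq0$ implies
$\|x_{\le m}-hj\|_2\le2R$. We discard those $\chi_j$ which vanish on $\Omega$.
The others define $m$-cells, and \eqref{eq:cell} shows that their indices
satisfy $\|j\|_2^2\le Cm$. Their number is hence at most
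$e^{Cm}\big(\sum_{i\in\mathbb{Z}}e^{-i^2}\big)^m$.

It remains to bound the multiplier norms. For $\omega\in\R^m\setminus\{0\}$, set
$s\isdef\varepsilon\|\omega\|_2$ and define $a\in\R^d$ by
$\omega\cdot x_{\le m}=s\,a\cdot x$. Then $\|a\|_2\le1/\varepsilon$. By the
symmetry of $S$, we have $\chi_j=\int\hat\theta_j(\omega)\chi^\omega\dd\omega$,
where
\[
\chi^\omega(x)\isdef\E\big[e^{is(Z+a)\cdot x}\,\big|\,Z\in S\big]
=\frac{\E\big[1_S(Z-a)\,e^{a\cdot Z-\|a\|_2^2/2}\,e^{isZ\cdot x}\big]}
{\mathbb{P}(Z\in S)} .
\]
Lemma~\ref{lem:multiplier} yields
$\|\chi^\omega\|_\Mcal\lesssim(1+\|\omega\|_2)^{\nu+1}e^{1/(2\varepsilon^2)}$.
Since $1+\|\omega\|_2\le h^{-1}\prod_k(1+h|\omega_k|)$, we arrive at
\[
\|\chi_j\|_\Mcal\lesssim e^{1/(2\varepsilon^2)}h^{-\nu-1}
\bigg(\int_\R|\hat\theta(u)|(1+|u|)^{\nu+1}\dd u\bigg)^m\le e^{Cm}.\qedhere
\]
\end{proof}

\subsection{The extension theorem}
For the Gevrey order $r+1/2$, the Taylor remainder of order $m$ on an $m$-cell
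decays geometrically in $m$. This compensates the factors $e^{Cm}$ from the
preceding lemmas.

\begin{theorem}\label{th:extension}
Assume \eqref{eq:decay} with $r\ge1$. There are constants $\Gamma_0,C>0$,
depending only on $\nu$, $r$ and $c_b$, with the following property. If
$f\in C^\infty(\Bcal_d)$ satisfies
\[
\|D^nf(x)\|_F\le c_f\,\Gamma_0^n\,(n!)^{r+1/2}
\quad\text{for all }n\ge0,\ x\in\Bcal_d,
\]
then $\|f\|_{\Hcal(\Bcal_d)}\le Cc_f$.
\end{theorem}

\begin{proof}
Let $c_f=1$ and $\Gamma_0\le1$. The constants below do not depend on $\Gamma_0$.
We build a tree whose nodes $v$ on level $\ell$ carry functions $\chi_v$ such
that $\Omega_v\isdef\{x\in\Bcal:\chi_v(x)\neq0\}$ is a $2^\ell$-cell. The root
carries $\chi_v=1$. The children of $v$ carry the products $\chi_v\chi_j$, where
the $\chi_j$ come from Lemma~\ref{lem:partition} applied to $\Omega_v$. On
$\Bcal$, the functions of the children sum to $\chi_v$.

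Write $m=2^\ell$. Since $2+4+\dots+m\le2m$, level $\ell$ has at most $e^{Cm}$
nodes, and each of them satisfies $\|\chi_v\|_\Mcal\le e^{Cm}$. Moreover,
$|\chi_v(x)|\le\|\chi_v\Kcal(\cdot,x)\|_\Hcal\le\|\chi_v\|_\Mcal$.

Choose $z_v\in\Omega_v$ and let $T_v$ be the Taylor polynomial of $f$ at $z_v$
of degree $m-1$. For $x\in\Omega_v$ and $n<m$, Taylor's formula for $D^nf$ and
\eqref{eq:cell} give
\begin{equation}\label{eq:taylor}
\begin{aligned}
\frac{\|D^n(f-T_v)(x)\|_F}{m^{rn}\sqrt{n!}}
&\le\frac{(c_1m^{1/2-r})^{m-n}}{(m-n)!}\,
\frac{\Gamma_0^m\,m^{(r+1/2)m}}{m^{rn}\sqrt{n!}}\\
&\le(c_1\Gamma_0)^m\frac{m^{m-n}}{(m-n)!}\sqrt{\frac{m^n}{n!}}
\le(e^{3/2}c_1\Gamma_0)^m .
\end{aligned}
\end{equation}
For $m\le n<2m$, we have $D^nT_v=0$ and $n!\le(2m)^n$, so that
\begin{equation}\label{eq:taylor2}
\frac{\|D^n(f-T_v)(x)\|_F}{(2m)^{rn}\sqrt{n!}}\le\Gamma_0^m .
\end{equation}

Let $v'$ be a child of $v$. The polynomial $T_{v'}-T_v$ has degree less than
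$2m$. At $z_{v'}\in\Omega_v$, its derivatives of order less than $2m$ are those
of $f-T_v$. We apply Lemma~\ref{lem:polynomial} on the $2m$-cell $\Omega_{v'}$
with $\sigma=(2m)^r$, for which $\sigma W+\sigma^2R^2\lesssim m$ by
\eqref{eq:cell}. With \eqref{eq:taylor} and \eqref{eq:taylor2}, this shows
\[
\|T_{v'}-T_v\|_{\Hcal(\Omega_{v'})}\le(C\Gamma_0)^m .
\]
On $\Bcal$, the product $\chi_{v'}(T_{v'}-T_v)$ does not change if its second
factor is replaced by any extension from $\Omega_{v'}$. Its
$\Hcal(\Bcal)$-norm is therefore at most $\|\chi_{v'}\|_\Mcal(C\Gamma_0)^m$.

Now let $f_\ell\isdef\sum_v\chi_vT_v$, where $v$ runs through level $\ell$. On
$\Bcal$, we have $f_{\ell+1}-f_\ell=\sum_v\sum_{v'}\chi_{v'}(T_{v'}-T_v)$ and
$f-f_\ell=\sum_v\chi_v(f-T_v)$. Using \eqref{eq:taylor} with $n=0$ for the
second sum, we obtain a constant $C_0\geq1$ such that
\[
\|f_{\ell+1}-f_\ell\|_{\Hcal(\Bcal)}\le(C_0\Gamma_0)^{2^\ell},\qquad
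\|f-f_\ell\|_{C(\Bcal)}\le(C_0\Gamma_0)^{2^\ell}.
\]
The function $f_0$ is a constant of modulus at most one, so that
$\|f_0\|_{\Hcal(\Bcal)}\lesssim1$ by Lemma~\ref{lem:polynomial}. The choice
$\Gamma_0\isdef1/(2C_0)$ completes the proof.
\end{proof}

Below the critical order, no smallness is required, because
$\Gamma_1^n(n!)^\delta\lesssim\Gamma_0^n(n!)^{r+1/2}$ for every fixed
$\Gamma_1$ and $\delta<r+1/2$.

\begin{corollary}\label{cor:extension}
Assume \eqref{eq:decay} with $r\ge1$, and let $\delta<r+1/2$ and $\Gamma_1>0$.
If $\|D^nf\|_F\le c_f\Gamma_1^n(n!)^\delta$ on $\Bcal_d$ for all $n\ge0$, then
$\|f\|_{\Hcal(\Bcal_d)}\le Cc_f$, where $C$ depends only on
$\nu,r,c_b,\delta,\Gamma_1$.
\end{corollary}

\section{Necessary conditions}\label{sec:limits}
We now derive lower bounds on native norms by averaging over cuboids. Let $Q$ be
a cuboid with edge lengths $a_k$, and let
$\varphi_Q(\xi)\isdef\int e^{i\xi\cdot x}\dd\mu_Q(x)$. For every set $I$ of
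coordinates with positive edge lengths, the product structure of $G_t$ gives
\begin{equation}\label{eq:energy}
\E\big[|\varphi_Q(\xi)|^2\,\big|\,t\big]=\iint G_t\dd\mu_Q\dd\mu_Q
\le\prod_{k\in I}\frac{\sqrt{2\pi/t}}{a_k}.
\end{equation}

The first lemma shows that the Gevrey order in Theorem~\ref{th:extension} cannot
be raised, even for functions of a single variable.

\begin{lemma}\label{lem:gevrey}
Let $d\ge2n+1$ and let $f\in\Hcal(\Bcal_d)$ depend only on its first variable.
Then $f$ is $n$ times continuously differentiable, and
\[
\|\partial_1^nf\|_{C(\Bcal_d)}^2\le
\frac{(4\pi)^n\,n!}{b_2\cdots b_{2n+1}}\|f\|_{\Hcal(\Bcal_d)}^2 .
\]
If $b_k\gtrsim k^{-r}$, this implies
$\|\partial_1^nf\|_{C(\Bcal_d)}\le C^n(n!)^{r+1/2}\|f\|_{\Hcal(\Bcal_d)}$.
\end{lemma}

\begin{proof}
Represent the minimal extension of $f$ by \eqref{eq:spectral} and average over
$Q=\{0\}\times[0,b_2]\times\dots\times[0,b_d]$. This gives
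$f(x)=\E[\psi(\xi)\varphi_Q(\xi)e^{i\xi_1x_1}]$ on $\Bcal_d$. Given $t$, the
variables $\xi_1$ and $\varphi_Q(\xi)$ are independent, and
$\E[\xi_1^{2n}\,|\,t]\le2^nn!\,t^n$. By \eqref{eq:energy} with
$I=\{2,\dots,2n+1\}$, we obtain
$\E[\xi_1^{2n}|\varphi_Q(\xi)|^2]\le(4\pi)^nn!/(b_2\cdots b_{2n+1})$. The claim
follows by differentiating under the expectation and applying the
Cauchy-Schwarz inequality.
\end{proof}

The second lemma limits how strongly an element of the native space can depend
on the thin directions.

\begin{lemma}\label{lem:linear}
Let $d\ge3$ and $L(x)\isdef\sum_{k\le d}v_k\zeta_k$ with $v_k\in\R$ and
$\zeta_k=2x_k/b_k-1$. Then
\[
|(h,L)_{L^2}|\le\frac1{b_3}\bigg(\sum_{k\le d}b_k^2v_k^2\bigg)^{1/2}
\|h\|_{\Hcal(\Bcal_d)}\quad\text{for all }h\in\Hcal(\Bcal_d).
\]
\end{lemma}

\begin{proof}
The squared norm of the functional $(\cdot,L)_{L^2}$ is
$\iint\Kcal(x,y)L(x)L(y)\dd\mu_\Bcal\dd\mu_\Bcal$. By \eqref{eq:matern}, it
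suffices to bound this integral with $G_t$ in place of $\Kcal$. Reflecting the
$k$-th coordinate of both $x$ and $y$ shows that the terms $\zeta_k(x)\zeta_l(y)$
with $k\ne l$ do not contribute. The term with $k=l$ factorizes over the
coordinates. As $\zeta_k$ has mean zero, we may replace $e^{-t(x_k-y_k)^2/2}$ by
$e^{-t(x_k-y_k)^2/2}-1$ in the $k$-th factor, which is thus at most $tb_k^2/12$.
By \eqref{eq:energy} with two indices from $\{1,2,3\}\setminus\{k\}$, the product
of the other factors is at most $2\pi/(tb_3^2)$.
\end{proof}

We finally turn to the summability of the weights. It enters as the
Denjoy-Carleman condition, which we use in the following form, see
\cite[Theorem~1.3.8]{Hor}. Let $L_n>0$ be nondecreasing with
$\sum_n1/L_n=\infty$. If $U\in C^\infty(\R)$ satisfies $|U^{(n)}|\le L_n^n$ and
$U^{(n)}(0)=0$ for all $n\ge1$, then $U$ is constant.

\begin{theorem}\label{th:collapse}
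Let $\sum_kb_k=\infty$. Assume that the functions $f_d\in C^\infty(\Bcal_d)$
satisfy
\[
\sup_d\|f_d\|_{\Hcal(\Bcal_d)}<\infty\quad\text{and}\quad
\sup_d\sup_{x\in\Bcal_d}\|D^nf_d(x)\|_F<\infty\ \text{ for each }n\ge1.
\]
Then $\|f_d\|_{C(\Bcal_d)}\to0$ as $d\to\infty$.
\end{theorem}

\begin{proof}
We may assume that $f_d$ has an extension \eqref{eq:spectral} with
$\E|\psi|^2\le1$. Fix $\varepsilon\in(0,1)$ and set
$a_k\isdef\varepsilon\min\{b_k,1/k\}$. This sequence is nonincreasing and
satisfies $\|a\|_{\ell^2}\le2\varepsilon$. By Cauchy's condensation test, it is
not summable. Let $Q\subset\Bcal_d$ be a cuboid with edge lengths $a_1,\dots,a_d$
which contains a maximizer of $|f_d|$. As the gradients are bounded,
$\|f_d\|_{C(\Bcal_d)}\le|\int f_d\dd\mu_Q|+C\varepsilon$. It therefore suffices
to prove that $\int f_d\dd\mu_Q\to0$.

Let $\rho\isdef\|\xi\|_2/\sqrt d$ and
\[
U_d(\tau)\isdef\E\big[\psi(\xi)\varphi_Q(\xi)\cos(\tau\rho)\big],
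\quad\text{so that}\quad U_d(0)=\int f_d\dd\mu_Q,\quad|U_d|\le1 .
\]
For $d\ge4n$, we have $\E(\|Z\|_2^2/d)^{2n}=\prod_{i<2n}(1+2i/d)\le4^n$. The
Cauchy-Schwarz inequality, the bound $|\varphi_Q|\le1$ and \eqref{eq:energy} with
$I=\{1,\dots,4n\}$ yield
\[
\E\big[|\varphi_Q(\xi)|^2\rho^{2n}\,\big|\,t\big]
\le(2t)^n\,\E\big[|\varphi_Q(\xi)|^2\,\big|\,t\big]^{1/2}
\le(4\pi)^na_{4n}^{-2n}.
\]
Hence, for $d\ge4n$, we have $U_d\in C^n(\R)$ and
$|U_d^{(n)}|\le(4/a_{4n})^n$.

The same bound shows that
$y\mapsto\int f_d(x+y)\dd\mu_Q(x)=\E[\psi(\xi)\varphi_Q(\xi)e^{i\xi\cdot y}]$ is
of class $C^n$. The set $\{y:Q+y\subset\Bcal_d\}$ is a cuboid with nonempty
interior which contains the origin. On it, we may differentiate under the
integral. Applying $\Delta^j$ at $y=0$, we find for $d\ge8j$ that
\[
|U_d^{(2j)}(0)|=d^{-j}\bigg|\int\Delta^jf_d\dd\mu_Q\bigg|
\le d^{-j/2}\sup_{\Bcal_d}\|D^{2j}f_d\|_F .
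\]
For $j\ge1$, this tends to zero. The derivatives of odd order vanish at the
origin, since $U_d$ is even.

By the Arzel\`a-Ascoli theorem, every subsequence of $\{U_d\}$ has a further
subsequence which converges locally uniformly, with all derivatives, to some
$U\in C^\infty(\R)$. Since $\sum_na_{4n}=\infty$, the Denjoy-Carleman theorem
shows that $U$ is constant. On the other hand, for $d\ge3$ and $T>0$,
\[
\bigg|\frac1T\int_0^TU_d(\tau)\dd\tau\bigg|^2\le\frac{\E\rho^{-2}}{T^2}
=\frac{2\nu\,d}{(d-2)T^2}.
\]
Letting $d\to\infty$ and then $T\to\infty$ gives $U=0$. Thus $U_d(0)\to0$.
\end{proof}

\section{The choice of the dimension weights}\label{sec:weights}
\subsection{Parametric functions in the native space}
We say that the weights $b$ are \emph{compatible} with $(\gamma,\delta)$ if the
rescaled functions from Definition~\ref{def:class} satisfy
\[
\sup_{d\ge1}\ \sup_{F\in\Acal^\delta_{\gamma,d}}\|f\|_{\Hcal(\Bcal_d)}<\infty .
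\]
The two preceding sections characterize this property.

\begin{theorem}\label{th:compatible}
Let $b$ and $\gamma$ be positive and nonincreasing, and let $\gamma\in\ell^1$.
\begin{enumerate}
\item[(i)] For $1\le\delta<3/2$, the weights $b$ are compatible with
$(\gamma,\delta)$ if and only if $b\in\ell^1$ and $\gamma/b\in\ell^2$.
\item[(ii)] Let $b_k\sim k^{-r}$ with $r>1$, and let $\delta\ge1$ with
$\delta\ne r+1/2$. Then $b$ is compatible with $(\gamma,\delta)$ if and only if
$\delta<r+1/2$ and $\gamma/b\in\ell^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:rescaled} and Corollary~\ref{cor:extension},
where we take $r=1$ in case (i).

Conversely, let $b$ be compatible. The class contains $F=1$, so that
Theorem~\ref{th:collapse} forces $b\in\ell^1$. With
$c_\gamma\isdef1/\max\{1,\|\gamma\|_{\ell^1}\}$, it also contains
$F=c_\gamma\sum_{k\le d}\gamma_k\zeta_k$. Lemma~\ref{lem:linear} with
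$v_k=\gamma_k/b_k^2$ gives
\[
\|f\|_{\Hcal(\Bcal_d)}\ge\frac{c_\gamma b_3}{3}
\bigg(\sum_{k\le d}\frac{\gamma_k^2}{b_k^2}\bigg)^{1/2},
\]
and hence $\gamma/b\in\ell^2$. Finally, for even $n\ge2$, consider
\[
F(\zeta)\isdef(n!/n^n)^\delta\cos(\gamma_1n^\delta\zeta_1).
\]
This function belongs to the class, because $n^j/j!\le n^n/n!$ for all $j$. It
satisfies $|\partial_1^nF(0)|=\gamma_1^n(n!)^\delta$. In case (ii),
Lemma~\ref{lem:gevrey} with $d=2n+1$ yields
$\|f\|_{\Hcal(\Bcal_d)}\ge C^{-n}(n!)^{\delta-r-1/2}$, which excludes
$\delta>r+1/2$.
\end{proof}

The first condition in (i) asks for small weights and the second one for large
weights. Balancing them gives the exponent $2/3$, which is also familiar from
quasi-Monte Carlo quadrature for parametric problems, see \cite{KSS}.

\begin{corollary}\label{cor:twothirds}
Let $1\le\delta<3/2$ and let $\gamma$ be as in Definition~\ref{def:class}.
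Compatible weights exist if and only if $\sum_k\gamma_k^{2/3}<\infty$. In this
case, $b_k=\gamma_k^{2/3}$ is compatible. Weights with $b_k\lesssim\gamma_k$ are
never compatible.
\end{corollary}

\begin{proof}
H\"older's inequality gives
$\sum_k\gamma_k^{2/3}\le\|b\|_{\ell^1}^{2/3}\|\gamma/b\|_{\ell^2}^{2/3}$. For
$b_k=\gamma_k^{2/3}$, both $\|b\|_{\ell^1}$ and $\|\gamma/b\|_{\ell^2}^2$ equal
$\sum_k\gamma_k^{2/3}$. All claims now follow from
Theorem~\ref{th:compatible}(i).
\end{proof}

\subsection{Error analysis}
The following lemma links the native norm to the error of \eqref{eq:ridge}. Its
ingredients are known, namely the identity of Zhdanov and Kalnishkan \cite{ZK}
and the leave-one-out argument of Zhang \cite{Zha}. We include the short proof.
Let $J_0\isdef0$ and
\[
J_N\isdef\min_{h\in\Hcal}\bigg(\|h\|_\Hcal^2
+\frac1\lambda\sum_{i=1}^N|f(x_i)-h(x_i)|^2\bigg)
=\mathbf y^\intercal(\mathbf K+\lambda\mathbf I)^{-1}\mathbf y .
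\]
The minimum is attained by $s_N$. Hence, for every $h\in\Hcal$,
\begin{equation}\label{eq:J}
\E\|s_N\|_\Hcal^2\le\E J_N\le\|h\|_\Hcal^2+\frac N\lambda\|f-h\|_{L^2}^2 .
\end{equation}

\begin{lemma}\label{lem:ridge}
Let $f\colon\Bcal\to\R$ be continuous. For all $N\ge0$, we have
\begin{gather}
e_N(f)^2\le\frac{(1+\lambda)^2}{\lambda(N+1)}\E J_{N+1},\label{eq:loo}\\
\lambda\big(\|f\|_{\Hcal(\Bcal)}^2-\E J_N\big)\le\sum_{n\ge N}e_n(f)^2
\le(1+\lambda)\big(\|f\|_{\Hcal(\Bcal)}^2-\E J_N\big).\label{eq:sum}
\end{gather}
\end{lemma}

\begin{proof}
Consider the system \eqref{eq:ridge} for $N+1$ points. The Schur complement $S$
of its leading $N\times N$ block lies in $[\lambda,1+\lambda]$. Block
elimination gives
\[
c_{N+1}=\frac{(f-s_N)(x_{N+1})}{S},\qquad
J_{N+1}-J_N=\frac{(f-s_N)(x_{N+1})^2}{S}.
\]
The coefficients $c_j$ are identically distributed, and
$\lambda\|\mathbf c\|_2^2\le J_{N+1}$. This proves \eqref{eq:loo}.

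For \eqref{eq:sum}, it remains to show that
$J\isdef\lim_NJ_N=\|f\|_{\Hcal(\Bcal)}^2$ almost surely. Clearly,
$J\le\|f\|_{\Hcal(\Bcal)}^2$. If $J<\infty$, a subsequence of $\{s_N\}$ converges
weakly in $\Hcal$, and thus uniformly on $\Bcal$, to some $s$ with
$\|s\|_\Hcal^2\le J$. We have $\frac1N\sum_i(f-s_N)(x_i)^2\le\lambda J/N$, and
the empirical measures converge weakly to $\mu_\Bcal$ almost surely. Hence $s=f$
on $\Bcal$.
\end{proof}

For $N=0$, estimate \eqref{eq:sum} says that $\|f\|_{\Hcal(\Bcal)}^2$ is
equivalent to $\sum_ne_n(f)^2$. Theorem~\ref{th:compatible} therefore decides
when the sum of the mean square errors is bounded uniformly over the class and
the dimension.

For incompatible weights, we approximate $f$ by a function of moderate native
norm. We use a sparse Taylor expansion in the spirit of \cite{CDS}. The index set
is chosen such that the truncated series stays just below the critical Gevrey
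order.

\begin{lemma}\label{lem:approx}
Let $\gamma_k\sim k^{-g}$ and $b_k\sim k^{-r}$ with $g,r>1$. Let
$1/2<p<g-1/2$ and $p\le r$. For every $F\in\Acal^1_{\gamma,d}$ and $M\ge1$, there
is $h\in\Hcal(\Bcal_d)$ with
\[
\|f-h\|_{L^2}\lesssim M^{-p},\qquad\|h\|_{\Hcal(\Bcal_d)}\lesssim M^{r-p}.
\]
The constants are independent of $d$, $F$ and $M$.
\end{lemma}

\begin{proof}
The sequence $\eta_k\isdef k^p\gamma_k$ lies in $\ell^2$. Choose $k_0\geq1$ with
$\sum_{k>k_0}\gamma_k\le1/4$ and let $\zeta'$ comprise the variables with
$k\le k_0$. In this proof, $\alpha$, $\beta$ and $\beta'$ are multi-indices
supported in $\{k_0+1,\dots,d\}$. Taylor expansion in these variables gives the
absolutely convergent series
\[
F(\zeta)=\sum_\alpha t_\alpha(\zeta')\zeta^\alpha,\qquad
t_\alpha(\zeta')\isdef\frac{\partial^\alpha F(\zeta',0)}{\alpha!},\qquad
|t_\alpha|\le\frac{|\alpha|!}{\alpha!}\gamma^\alpha .
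\]
We define
\[
\langle\beta\rangle\isdef\frac1{|\beta|!}\prod_kk^{\beta_k},\qquad
\Lambda\isdef\{\alpha:\langle\beta\rangle\le M\text{ for all }\beta\le\alpha\},
\qquad H(\zeta)\isdef\sum_{\alpha\in\Lambda}t_\alpha(\zeta')\zeta^\alpha,
\]
and let $h$ be the rescaled version of $H$.

Every $\alpha\notin\Lambda$ can be written as $\alpha=\beta+\beta'$ with
$\langle\beta\rangle>M$. Using $|\alpha|!\le2^{|\alpha|}|\beta|!\,|\beta'|!$ and
$\alpha!\ge\beta!\,\beta'!$, we obtain
\[
|t_\alpha|\le\bigg(\frac{\langle\beta\rangle}{M}\bigg)^p
\frac{|\alpha|!}{\alpha!}\gamma^\alpha
\le M^{-p}\,\frac{(|\beta|!)^{1-p}(2\eta)^\beta}{\beta!}\,
\frac{|\beta'|!\,(2\gamma)^{\beta'}}{\beta'!}.
\]
Thus, $M^p|t_\alpha|$ is bounded by the coefficient of $\zeta^\alpha$ in
\[
\Psi(\zeta)\isdef\bigg(1-2\sum_{k>k_0}\gamma_k\zeta_k\bigg)^{-1}
\sum_{n\ge0}\frac1{(n!)^p}\bigg(2\sum_{k>k_0}\eta_k\zeta_k\bigg)^n .
\]
All coefficients of $\Psi$ and all moments of the uniform measure on $[-1,1]^d$
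are nonnegative. Expanding the square therefore shows that
$\|f-h\|_{L^2}\le M^{-p}\|\Psi\|_{L^2}$. These moments are also bounded by the
standard Gaussian ones, so that
$\|(\sum_{k>k_0}\eta_k\zeta_k)^n\|_{L^2}^2\le2^nn!\,\|\eta\|_{\ell^2}^{2n}$.
As $p>1/2$, we conclude that
\[
\|\Psi\|_{L^2}\le2\sum_{n\ge0}(n!)^{1/2-p}\big(\sqrt8\,\|\eta\|_{\ell^2}\big)^n
\lesssim1 .
\]

Next, let $\kappa\in\mathbb{N}_0^d$ with $|\kappa|=n$. Termwise differentiation
gives
\[
|\partial^\kappa H|\le\gamma^\kappa\sum_\beta\frac{(n+|\beta|)!}{\beta!}\gamma^\beta
\le\gamma^\kappa\sum_{j\ge0}\frac{(n+j)!}{j!\,4^j}
=\Big(\frac43\Big)^{n+1}n!\,\gamma^\kappa .
\]
Moreover, $\partial^\kappa H=0$ unless the part of $\kappa$ in the coordinates
$k>k_0$ belongs to $\Lambda$. In that case,
$\prod_kk^{\kappa_k}\le k_0^n\,n!\,M$. Since
$\gamma_k/b_k\lesssim\eta_kk^{r-p}$, it follows that
$|\partial^\kappa h|\le C^{n+1}M^{r-p}(n!)^{1+r-p}\eta^\kappa$, and hence
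\[
\|D^nh\|_F\le C^{n+1}M^{r-p}(n!)^{1+r-p}.
\]
As $1+r-p<r+1/2$, Corollary~\ref{cor:extension} applies.
\end{proof}

We can now determine the decay of the dimension independent worst-case error
\[
\Ecal_N\isdef\sup_{d\ge1}\ \sup_{F\in\Acal^1_{\gamma,d}}e_N(f).
\]
Its saturation at the Monte Carlo rate is a boundary effect. The role of hidden
boundary conditions for higher rates is known from the theory of
superconvergence, see \cite{Sch}.

\begin{theorem}\label{th:rate}
Let $\nu,\lambda>0$ be fixed, and let $\gamma_k\sim k^{-g}$ and $b_k\sim k^{-r}$
with $g,r>1$. Then the following statements hold for every $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $r<g-1/2$, then $\Ecal_N\lesssim N^{-1/2}$.
\item[(ii)] If $r\ge g-1/2$, then
$N^{-\frac{2g-1}{4r}}\lesssim\Ecal_N\lesssim N^{-\frac{2g-1}{4r}+\varepsilon}$.
\item[(iii)] The sequence $N^{1/2+\varepsilon}\Ecal_N$ is unbounded.
\end{enumerate}
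In particular,
\[
\sup\{a:\Ecal_N\lesssim N^{-a}\}=\min\Big\{\frac12,\frac{2g-1}{4r}\Big\}.
\]
\end{theorem}

\begin{proof}
We combine \eqref{eq:J}, \eqref{eq:loo} and Lemma~\ref{lem:approx} with
$M=N^{1/(2r)}$ to get
\[
\Ecal_N^2\lesssim M^{2(r-p)}N^{-1}+M^{-2p}\lesssim N^{-p/r}.
\]
The upper bounds follow by taking $p=r$ in case (i) and $p$ close to $g-1/2$ in
case (ii).

For the lower bound in (ii), choose an integer $m\ge2$ with $m\sim N^{1/(2r)}$
and $12Nb_m^2\le\lambda b_3^2$. Let $d=2m$ and
$F=c_\gamma\sum_{m<k\le2m}\gamma_k\zeta_k$, with $c_\gamma$ as in the proof of
Theorem~\ref{th:compatible}. Lemma~\ref{lem:linear} and \eqref{eq:J} with $h=0$
give
\[
\E|(s_N,f)_{L^2}|\le\frac{\sqrt3\,b_m}{b_3}\|f\|_{L^2}\,\E\|s_N\|_\Hcal
\le\frac{b_m}{b_3}\sqrt{\frac{3N}{\lambda}}\,\|f\|_{L^2}^2
\le\frac12\|f\|_{L^2}^2 .
\]
Hence $e_N(f)\ge\frac12\|f\|_{L^2}\sim m^{1/2-g}\sim N^{-(2g-1)/(4r)}$.

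To prove (iii), assume that $\Ecal_N\lesssim N^{-1/2-\varepsilon}$. Fix $d$ so
large that $\tau\isdef\nu+d/2$ satisfies $\varepsilon\tau>1$. For the rest of the
proof, constants may depend on this $d$. Let $f=1$ on $\Bcal_d$ and let
$u\in\Hcal$ be its minimal extension. By \eqref{eq:sum}, we have
$\|u\|_\Hcal^2-\E J_N\lesssim N^{-2\varepsilon}$.

Let $u_N$ be the part of $u$ with frequencies $\|\omega\|_2\ge N^{1/(2\tau)}$.
Then $(u,u_N)_\Hcal=\|u_N\|_\Hcal^2$ and
$N\|u_N\|_{L^2}^2\lesssim\|u_N\|_\Hcal^2$. Inserting $h=u-\vartheta u_N$ into
\eqref{eq:J} yields
\[
(2\vartheta-C\vartheta^2)\|u_N\|_\Hcal^2\le\|u\|_\Hcal^2-\E J_N
\lesssim N^{-2\varepsilon}.
\]
We fix a small $\vartheta>0$ and infer that the frequencies beyond $R$ contribute
$\mathcal{O}(R^{-4\varepsilon\tau})$ to $\|u\|_\Hcal^2$. As $\varepsilon\tau>1$,
this implies $\Delta u\in\Hcal$. The function $\Delta u$ vanishes on $\Bcal_d$,
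so it is orthogonal to the minimal extension $u$. Therefore,
\[
0=-(u,\Delta u)_\Hcal=\sum_{k\le d}\|\partial_ku\|_\Hcal^2 .
\]
It follows that $u=0$, which contradicts $u=1$ on $\Bcal_d$.
\end{proof}

\subsection{Shape uncertainty quantification}
In \cite{HMQ}, the random deformation field has the singular values
$\sigma_k=k^{-3}/4$, and the dimension weights are $b_k=2\sigma_k$. The
regularity theory of \cite{HPS} for analytic source terms provides derivative
weights $\gamma_k$ proportional to $\sigma_k$ times the $W^{1,\infty}$-norm of
the $k$-th normalized eigenfunction. Thus $b_k\lesssim\gamma_k$, and the weights
are not compatible by Corollary~\ref{cor:twothirds}.

In the most favorable case $\gamma_k\sim k^{-3}$, Theorem~\ref{th:rate} gives the
exponent $5/12$ for this scaling. The weights $b_k\sim k^{-2}$ give the best
possible exponent $1/2$. They are still summable, but their slower decay enlarges
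the polynomial spaces of the multipole method. These are worst-case statements
over the class and over all dimensions. They make no claim about the particular
computation in \cite{HMQ}, which uses $d=20$ and a nonsmooth source term.

\section{Conclusion}\label{sec:conclusion}
On anisotropic cuboids, the regularity that a Mat\'ern native space demands
uniformly in the dimension is set by the dimension weights and not by the order
of the kernel. The critical Gevrey order is $r+1/2$ for $b_k\sim k^{-r}$ with
$r>1$, and summability of the weights is indispensable. For analytic parametric
functions, this leads to the scaling $b_k=\gamma_k^{2/3}$ and, for summable
algebraic weights, to the exact convergence exponent of kernel ridge regression
at random points. We have not determined this exponent for pure interpolation,
for designed data sites or for nonsummable weights. At the critical Gevrey order,
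we have only treated small Gevrey constants.

\begin{thebibliography}{99}
\bibitem{ALT} E.~J. Addy, J.~Latz, and A.~L. Teckentrup.
Lengthscale-informed sparse grids for kernel methods in high dimensions.
arXiv:2506.07797, 2025.

\bibitem{AHRS} G.~S. Alberti, M.~Holzleitner, L.~Rosasco, and M.~Santacesaria.
Kernel-based learning of analytic operators and parametric PDEs.
arXiv:2611.09612, 2026.

\bibitem{Aro} N.~Aronszajn. Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{CL} A.~Chernov and T.~L\^e. Analytic and Gevrey class regularity for
parametric elliptic eigenvalue problems and applications.
\emph{SIAM J. Numer. Anal.}, 62, 2024.

\bibitem{CDS} A.~Cohen, R.~DeVore, and C.~Schwab. Analytic regularity and
polynomial approximation of parametric and stochastic elliptic PDE's.
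\emph{Anal. Appl.}, 9:11--47, 2011.

\bibitem{DWY} K.~Donhauser, M.~Wu, and F.~Yang. How rotational invariance of
common kernels prevents generalization in high dimensions.
arXiv:2104.04244, 2021.

\bibitem{FHW} G.~E. Fasshauer, F.~J. Hickernell, and H.~Wo\'zniakowski.
Rate of convergence and tractability of the radial function approximation
problem. arXiv:1012.2605, 2010.

\bibitem{GR} M.~Griebel and C.~Rieger. Reproducing kernel Hilbert spaces for
parametric partial differential equations.
\emph{SIAM/ASA J. Uncertain. Quantif.}, 5:111--137, 2017.

\bibitem{HMQ} H.~Harbrecht, M.~Multerer, and J.~Quizi. The dimension weighted
fast multipole method for scattered data approximation. arXiv:2402.09531, 2024.

\bibitem{HPS} H.~Harbrecht, M.~Peters, and M.~Siebenmorgen. Analysis of the
domain mapping method for elliptic diffusion problems on random domains.
\emph{Numer. Math.}, 134:823--856, 2016.

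\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential
Operators I}. Springer, second edition, 1990.

\bibitem{KSS} F.~Y. Kuo, C.~Schwab, and I.~H. Sloan. Quasi-Monte Carlo finite
element methods for a class of elliptic partial differential equations with
random coefficients. \emph{SIAM J. Numer. Anal.}, 50:3351--3374, 2012.

\bibitem{Mec20} M.~W. Meckes. On the magnitude and intrinsic volumes of a convex
body in Euclidean space. \emph{Mathematika}, 66:343--355, 2020.

\bibitem{Mec22} M.~W. Meckes. Magnitude and Holmes-Thompson intrinsic volumes of
convex bodies. arXiv:2206.02600, 2022.

\bibitem{Sch} R.~Schaback. Superconvergence of kernel-based interpolation.
\emph{J. Approx. Theory}, 235:1--19, 2018.

\bibitem{Wen} H.~Wendland. \emph{Scattered Data Approximation}.
Cambridge University Press, 2005.

\bibitem{Whi} H.~Whitney. Analytic extensions of differentiable functions defined
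in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\bibitem{Zha} T.~Zhang. Leave-one-out bounds for kernel methods.
\emph{Neural Comput.}, 15:1397--1437, 2003.

\bibitem{ZK} F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge
regression. \emph{Theoret. Comput. Sci.}, 473:157--178, 2013.
\end{thebibliography}
\end{document}
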